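# Point-wise Trusted Predictions for Gaussian Mixtures with a Minimum Weight: The Optimal Exponent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose labeled data come from a mixture of at most $k$ Gaussians in $\mathbb R^d$, each with one label and weight at least $w$. Short intervals that contain the conditional label probability at *most* points can be learned from $\tilde O(kd^2)$ examples. We determine how the cost grows with $d$ when the intervals must be correct at *every* point and short at most points. For fixed $k$, $w$ and success parameters, with a sufficiently small interval length, the sample complexity is $d^{m+1}$ up to logarithmic factors. Here $m=m(k,w)$ is defined by a one-dimensional moment problem. The exponent is at most $2k-1$, and equals $2k-1$ once $w$ is below a threshold depending only on $k$. We assume no separation between components and no bounds on means or covariances. The lower bound is information-theoretic. Our learner is not computationally efficient, and its constants are not explicit.

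## 1 INTRODUCTION

A guarantee on average error says little to a user who has one particular instance to classify. Ananthakrishnan et al. [2021] formalize stronger guarantees through *coverage sets*: the learner assigns to each instance an interval for the probability that its label is 1. The intervals are *point-wise valid* if, with high probability over the sample, all of them are correct. They are *non-trivial* if most of them are short.

Those authors obtain point-wise validity from a Lipschitz assumption, with a sample size exponential in the dimension. For Gaussian mixtures they need only $\tilde O(kd^2)$ examples, but the resulting intervals may be wrong on a small, unidentified part of the domain. They ask for further assumptions that support their guarantees, and for lower bounds. We study whether a generative model can justify trust in each individual prediction in high dimension, and at what cost.

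For Gaussian mixtures with a known minimum weight, it can. When that weight is a small constant, the cost is

$$\tilde\Theta\big(d^{\,2k-1}\big).$$

Each additional component thus multiplies the cost of point-wise trust by $d^2$, although the whole distribution remains learnable from $\tilde O(kd^2)$ examples.

The exponent arises as follows. A typical test point $x$ lies at distance $\sqrt d$ from the mean of its component. Changing means by $d^{-1/2}$ and variances by $d^{-1}$ in the direction of $x$ alters the density at $x$ by a constant factor. If $k-1$ components share a label, these changes can be coordinated to preserve $2k-3$ moments. One example then carries only $O(d^{-(2k-2)})$ information about the change. Guarding against all directions at once costs a further factor of $d$.

The main work is to show that no other mixture is harder, including mixtures whose components nearly coincide at many different scales or are arbitrarily ill-conditioned.

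### 1.1 RELATED WORK

Without assumptions on the distribution, informative conditional coverage is generally impossible [Barber et al., 2021, Barber, 2020]. Under a model, one can report all predictions made by members of the model that fit the data, as in noise-free selective classification [El-Yaniv and Wiener, 2010]. Our learner has this form. Its first step uses the density estimator of Ashtiani et al. [2020].

Moment matching governs *parameter* estimation for Gaussian mixtures [Kalai et al., 2010, Hardt and Price, 2015, Wu and Yang, 2020]. Our number $m(k,w)$ is a weight-constrained version of the order that Ho and Nguyen [2016] define for over-fitted mixtures. The closest rates are those of Bui [2026], who treats parameter estimation in high dimension with an unknown *common* covariance. For $k-1$ components, asking for accuracy $d^{-1/2}$ at the rate $(d/n)^{1/(4k-4)}$ also leads to $d^{2k-1}$. With unequal covariances, however, that accuracy can require $d^{3k-4}$ examples [Hardt and Price, 2015]. Our upper bound therefore has to avoid estimating the parameters so precisely.

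The lower bound uses the hidden-direction construction of Diakonikolas et al. [2017]. They apply it to statistical query algorithms. For point-wise validity it gives a bound against all learners.

Eliminating components by differential operators, and working with polynomial multiples of Gaussians, are ideas used by Liu and Moitra [2021, 2022]. Lemma 2 below is a form of the identifiability theorem of Bakshi et al. [2022]. Restriction to a random Gaussian circle appears in Kane [2011], and Lemma 1(a) is an inequality of the Turán–Nazarov type [Nazarov, 1993].

### 1.2 SUMMARY OF CONTRIBUTIONS

Throughout, $k$, $w$ and the success parameters are fixed while $d$ varies.

- **A point-wise valid learner.** It handles arbitrary means and positive definite covariances with $\tilde O(d^{m+1})$ examples, where $m\le 2k-2$.
- **A matching lower bound.** For sufficiently short intervals, every learner needs $\Omega(d^{m+1})$ examples.
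- **A decoupling inequality.** In a signed sum of boundedly many Gaussians, a tight cluster cannot be cancelled by components separated from it. The bound is linear, dimension-free and independent of condition numbers.
- **The role of the assumptions.** With identity covariances the cost is $\tilde\Theta(d^3)$ for all $k\ge3$ and $w\le1/3$. With no minimum weight and $k\ge 3$, the task is impossible.

## 2 SETUP

Fix $k\ge2$ and $w\in(0,1/2]$. The class $\mathcal G=\mathcal G(d,k,w)$ consists of the distributions $P$ on $\mathbb R^d\times\{0,1\}$ with densities

$$p^y(x)=\sum_{i:\,y_i=y}w_iG_i(x),\qquad y\in\{0,1\}.$$

There are at most $k$ components in total. Each $G_i$ is a Gaussian density, and the weights satisfy $w_i\ge w$ and $\sum_i w_i=1$. The *conditional labeling function* (CLF) is $l_P=p^1/(p^0+p^1)$, and $P_{\mathcal X}$ is the marginal on $\mathbb R^d$.

We write $\|p-q\|=\sum_y\|p^y-q^y\|_1$ and $\varepsilon=d^{-1/2}$. The standard Gaussian density is $\varphi$. The norm $\|\cdot\|_1$ refers to Lebesgue measure, while $\|\cdot\|_r$ for $r\ge2$ refers to $\varphi$. The *standard coordinates* of $N(\mu,\Sigma)$ are $\Sigma^{-1/2}(x-\mu)$.

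**Definition 1** (Point-wise success, after Ananthakrishnan et al. [2021])**.** A CLF-coverage learner outputs an interval $I(x)\subseteq[0,1]$ for each $x$. It is *$(\beta,\gamma,\delta)$-successful* with $n$ examples if, for every $P\in\mathcal G$, with probability at least $1-\delta$ over $S\sim P^n$:

- (validity) $l_P(x)\in I(x)$ for all $x$;
- (non-triviality) $I(x)$ has length at most $\gamma$ on a set of $P_{\mathcal X}$-mass at least $\beta$.

The *sample complexity* is the least $n$ for which such a learner exists.

## 3 MIXTURES WITH A MINIMUM WEIGHT

The exponent measures how well the components of one label can imitate a single Gaussian.

**Definition 2** (Matching order)**.** Let $m=m(k,w)$ be the largest integer $r$ for which

$$\sum_{i=1}^{j}w_i\big(e^{a_is+b_is^2}-1\big)=O(s^r)\qquad(s\to0)$$

holds for some $j\le k-1$, some weights $w_i\ge w$ with $\sum_i w_i\le1-w$, and some real pairs $(a_i,b_i)$ that are not all $(0,0)$.

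**Observation 1.** *We have $2\le m\le2k-2$. Let $\lambda$ be the smallest weight of the $(k-1)$-point Gauss quadrature for $N(0,1)$, and put $w^*_k=\lambda/(1+\lambda)$. If $w\le w^*_k$, then $m=2k-2$.*

**Theorem 1.** *Fix $k$, $w$ and $\beta,\delta\in(0,1)$.*

*(a) For every $\gamma>0$ there is $C=C(k,w,\beta,\gamma)$ such that, for all $d$, the sample complexity is at most $C\,d^{m+1}\log^C(3d/\delta)$.*

*(b) There is $\gamma_0=\gamma_0(k,w)>0$ such that, for $\gamma\le\gamma_0$, the sample complexity is $\Omega(d^{m+1})$ as $d\to\infty$. This holds even for randomized learners that need only be valid at almost every $x$.*

**Corollary 1.** *For fixed $w\le w^*_k$ and $\gamma\le\gamma_0$, the sample complexity is $\tilde\Theta(d^{2k-1})$.*

For example, $w^*_2=1/2$, $w^*_3=1/3$ and $w^*_4=1/7$, and the corresponding costs are $d^3$, $d^5$ and $d^7$. All proofs are in the appendix.

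### 3.1 DECOUPLING

Our main tool lets us examine one cluster of components at a time.

**Theorem 2.** *For all $N,L$ and $\rho>0$ there are $C,\rho'>0$ such that the following holds in every dimension. Let $G_1,\dots,G_N$ be Gaussian densities and $V_1,\dots,V_N$ polynomials of degree at most $L$. Suppose that $\|G_j-\varphi\|_1\le\rho'$ for $j\in\mathcal C$ and $\|G_j-\varphi\|_1\ge\rho$ for $j\notin\mathcal C$. Then*

$$\Big\|\sum_{j\in\mathcal C}V_jG_j/\varphi\Big\|_2\le C\,\Big\|\sum_{j=1}^NV_jG_j\Big\|_1 .$$

The linear dependence on the right side matters, since any loss of a power would change the exponent in Theorem 1.

### 3.2 THE LEARNER

With $\tilde O(d^{m+1})$ examples, density estimation reaches accuracy $\varepsilon^{m-1}$. This controls moments of order below $m$. We control order $m$ by $e^{O(d)}$ additional tests, built from a pilot estimate $\hat P\in\mathcal G$.

Let $\mathcal H_r(x,z)=\sum_{|\alpha|=r}h_\alpha(x)h_\alpha(z)$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Fix a $\sqrt d/(2m^2)$-net $\mathcal N$ of the centered ball of radius $\sqrt d$, with $|\mathcal N|\le(1+4m^2)^d$. Let $L=L(k,w)$ be the constant specified after Lemma 2.

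For a label $y$, list the distinct components $\hat G_j$ of $\hat p^y$, and put

$$\mathcal L=\Big\{\sum_jV_j\hat G_j:\ \deg V_j\le L\Big\}.$$

The representation of an element of $\mathcal L$ is unique, by Theorem 2 applied to singleton clusters. For each set $J$ of indices, each $j_0\in J$ and each $x\in\mathcal N$, use the standard coordinates of $\hat G_{j_0}$ to define

$$\ell\Big(\sum_jV_j\hat G_j\Big)=\int\mathcal H_m(x,z)\sum_{j\in J}V_j(z)\hat G_j(z)\,dz .$$

Let $\|\ell\|$ be its norm on the finite-dimensional space $(\mathcal L,\|\cdot\|_1)$. By the Hahn–Banach theorem there is $\psi:\mathbb R^d\to[-1,1]$ with $\ell(g)=\|\ell\|\int\psi g$ on $\mathcal L$. Regard $\psi$ as a function of a labeled example that vanishes when the label is not $y$. These functions form the set $\Psi(\hat P)$, and $\log|\Psi(\hat P)|=O(d)$.

---

**Algorithm 1** Point-wise CLF-coverage learner for $\mathcal G$

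**Input:** independent samples $S_1,S_2$ and a tolerance $\eta>0$.

1. From $S_1$, compute a density estimate $\hat P\in\mathcal G$.
2. Let $\mathcal V$ contain every $Q\in\mathcal G$ such that $\|q-\hat p\|<\eta\varepsilon^{m-1}$ and $|\mathbb E_Q\psi-\mathbb E_{S_2}\psi|<\eta\varepsilon^m$ for all $\psi\in\Psi(\hat P)$.
3. **Return** $I(x)=[\inf_{Q\in\mathcal V}l_Q(x),\ \sup_{Q\in\mathcal V}l_Q(x)]$, or $[0,1]$ if $\mathcal V$ is empty.

---

The output is valid whenever $P\in\mathcal V$. The next theorem gives non-triviality.

**Theorem 3.** *For all $k,w$, $\beta<1$ and $\gamma>0$ there is $\eta>0$, independent of $d$, with the following property. Let $P,\hat P\in\mathcal G$ satisfy $\|p-\hat p\|\le\eta\varepsilon^{m-1}$. There is a set of $P_{\mathcal X}$-mass at least $\beta$ on which $|l_Q-l_P|\le\gamma/2$ holds simultaneously for all $Q\in\mathcal G$ with*

$$\|q-\hat p\|\le\eta\varepsilon^{m-1},\qquad \max_{\psi\in\Psi(\hat P)}|\mathbb E_Q\psi-\mathbb E_P\psi|\le2\eta\varepsilon^m. \tag{1}$$

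## 4 COMPARING TASKS AND ASSUMPTIONS

Ananthakrishnan et al. [2021] exhibit classes for which coverage learning is easier than distribution learning. For Gaussian mixtures and point-wise validity the order is reversed: in the setting of Corollary 1, coverage is harder by a factor of $\tilde\Omega(d^{2k-3})$. We can also say how accurate a density estimate must be to justify point-wise trust by itself.

**Corollary 2.** *For $\beta<1$ and $\gamma>0$ there is $\eta>0$, independent of $d$, such that every $P\in\mathcal G$ has a set of mass at least $\beta$ on which $|l_Q-l_P|\le\gamma$ for all $Q\in\mathcal G$ with $\|p-q\|\le\eta d^{-m/2}$. For $\beta>0$ and $\gamma\le\gamma_0$, the exponent $m/2$ cannot be lowered.*

The growth of the exponent with $k$ comes from the unknown covariances.

**Observation 2.** *Let $k\ge3$ and $w\le1/3$. If all covariances are known to be the identity, the sample complexity is $\tilde\Theta(d^3)$ for sufficiently small $\gamma$.*

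The minimum weight cannot be dropped.

**Observation 3.** *Let $k\ge3$ and allow arbitrarily small weights. If $\gamma<1/2$ and $(1-\delta)\beta>\delta$, no finite sample size suffices, in any dimension.*

## 5 CONCLUSION

A Gaussian mixture model with boundedly many components and a minimum weight supports point-wise valid predictions at a cost polynomial in the dimension. We have determined the degree of that polynomial.

Our upper bound uses compactness, so it leaves open the dependence of the constant on $k,w,\beta$ and $\gamma$. Its logarithmic factors come only from the pilot estimate. We also do not know whether the optimal exponent can be attained in polynomial time.

## A SUMS OF EXPONENTIALS ON A CIRCLE

Several proofs consider a sequence of counterexamples. We suppress the sequence index, and $o(\cdot)$, $O(\cdot)$ and limits refer to it. The dimension may vary along the sequence.

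An *$(N,L)$-sum* is a function $f(\theta)=\sum_{j\le N}V_j(\theta)e^{T_j(\theta)}$, where $V_j$ and $T_j$ are real trigonometric polynomials of degrees at most $L$ and $2$. Let $\|T'\|$ be the maximum of $|T'|$ on $\mathbb R$. In this section, $C,c>0$ depend only on $N$, $L$ and the length of a given interval $J$.

**Elimination.** Put $f_0=f$. Suppose that $f_{j-1}=\sum_{i\ge j}R_{ij}e^{T_i}$, where the $R_{ij}$ are rational in $\zeta=e^{\mathrm i\theta}$ and real for real $\theta$. Let $R_j=R_{jj}$, or $R_j=1$ if $R_{jj}\equiv0$, and set

$$\lambda_j=T_j'+R_j'/R_j,\qquad f_j=f_{j-1}'-\lambda_jf_{j-1}. \tag{2}$$

This removes the $j$-th term, so $f_N=0$.

All degrees stay bounded by $C$. Hence $R_j'/R_j$ is a sum of at most $C$ terms $\pm\mathrm i\zeta/(\zeta-\zeta_0)$ with $\zeta_0\in\mathbb C$. Call $\theta\in\mathbb C$ *singular* if $e^{\mathrm i\theta}$ is one of these $\zeta_0$. At distance at least $c$ from the singular points, $R_j'/R_j$ and its first $N$ derivatives are bounded by $C$, throughout the complex plane.

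**Zeros and derivatives.** On a real interval without singular points,

$$f_j=R_je^{T_j}\big(f_{j-1}/(R_je^{T_j})\big)'.$$

If $f\not\equiv0$, the last $f_j$ that is not identically zero has no zeros on this interval. By Rolle's theorem, $f$ has fewer than $N$ zeros there. Thus $f$ has at most $C$ zeros per period.

Derivatives of $f$ are sums of the same kind. So $J$ has a subinterval of length at least $c$ on which $f,f',\dots,f^{(N)}$ are all monotone. If $h$ is monotone on an interval of length $t$, then $|h|\le(3/t)\int|h|$ on the middle third, and the integral of $|h'|$ over that third is at most $(6/t)\int|h|$. Iterating gives an interval $J'\subseteq J$ of length at least $c$ with

$$\max_{r\le N}\ \sup_{J'}|f^{(r)}|\le C\int_J|f| . \tag{3}$$

**Lemma 1.**

*(a) Let $f$ be an $(N,L)$-sum and $M=\max_j\|T_j'\|$. For $H\ge1$,*

$$\max_{|\operatorname{Im}\theta|\le H}|f(\theta)|\le\exp\!\big(CH(1+Me^{2H})\big)\int_J|f| .$$

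*(b) Let $f$ and $g$ be sequences of $(N,L)$-sums with $\max_{\mathbb R}|f|=1$. Suppose that $\|T_j'\|\to0$ for the exponents of $f$, and that $\|T_j'\|$ is bounded away from zero for those of $g$. Then $\int_0^{2\pi}|f+g|$ does not tend to zero.*

*Proof.* (a) There are at most $C$ singular points modulo $2\pi$. Choose $\theta_0\in J'$ at distance at least $c$ from their real parts. Choose $H'\in[H,H+1]$ so that $\pm H'$ are at distance at least $c$ from their imaginary parts.

Let $F=(f_0,\dots,f_{N-1})$. By (2) and (3), $|F(\theta_0)|\le C(1+M)^N\int_J|f|$. On the lines $\operatorname{Im}\theta=\pm H'$, and on the vertical segment joining them through $\theta_0$, equation (2) gives $|F'|\le C(1+Me^{2H})|F|$. Grönwall's inequality yields the claimed bound on one period of each line. Since $f$ is entire and periodic, the maximum principle extends the bound to the strip.

(b) Suppose that the integral tends to zero. By (a) and Montel's theorem, a subsequence of $f$ converges locally uniformly to an entire periodic function $h$ with $|h(\theta)|\le Ce^{C|\operatorname{Im}\theta|}$ and $\max_{\mathbb R}|h|=1$. Thus $h$ is a nonzero trigonometric polynomial.

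Apply the elimination to $g$, and let $O_j=(\frac{d}{d\theta}-\lambda_j)/\|T_j'\|$. Then $O_N\cdots O_1g=0$. Pass to a subsequence on which the numbers and signs of the terms in each $R_j'/R_j$ are fixed, the points $\zeta_0$ converge on the Riemann sphere, and

$$1/\|T_j'\|\to e_j\in[0,\infty),\qquad T_j'/\|T_j'\|\to\tau_j .$$

Away from finitely many points per period, $R_j'/R_j$ converges locally uniformly to a rational function $\sigma_j$ of $\zeta$, which is bounded as $|\operatorname{Im}\theta|\to\infty$. There the coefficients of $O_j$ converge, with all derivatives, to those of

$$O_j^\infty=e_j\Big(\frac d{d\theta}-\sigma_j\Big)-\tau_j .$$

Apply (3) to $f+g$ on a closed interval avoiding the exceptional points. Along a further subsequence, $g\to-h$ with $N$ derivatives on a fixed subinterval. Hence the rational function $O_N^\infty\cdots O_1^\infty h$ is zero.

However, for a nonzero rational function $R$ of $\zeta$,

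$$O_j^\infty R=R\,\big(e_j(R'/R-\sigma_j)-\tau_j\big)$$

is again nonzero. Indeed, $e_j(R'/R-\sigma_j)$ is bounded as $|\operatorname{Im}\theta|\to\infty$. The trigonometric polynomial $\tau_j$ has mean zero and norm one, so it is unbounded there. This contradicts $h\ne0$. ∎

## B PROOF OF THEOREM 2

Let $\xi,\xi'$ be independent standard Gaussian vectors, and put

$$U_sf(x)=\mathbb Ef\big(sx+\sqrt{1-s^2}\,\xi\big).$$

We use two dimension-free facts.

**(G1)** *Hypercontractivity* [Nelson, 1973]. For $0\le s\le1/2$, $\|U_sf\|_5\le\|f\|_2$. A polynomial $D$ of degree at most two satisfies $\|D\|_r\le r\|D\|_2$ for $r\ge2$. Hence $\|D\|_2\to0$ implies $\mathbb Ee^{t|D(\xi)|}\to1$ for each fixed $t$.

**(G2)** *Anti-concentration* [Carbery and Wright, 2001]. A nonzero polynomial $D$ of degree at most two satisfies $\mathbb P(|D(\xi)|\le t\|D\|_2)\le C\sqrt t$, with $C$ absolute.

For a Gaussian density $G$, write

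$$D(z)=\ln\frac{G(z)}{\varphi(z)}=\tfrac12z^\top Az+v^\top z+\text{const}.$$

The standard deviation of $D(\xi)$ is $\operatorname{sd}(D)=(\frac12\|A\|_F^2+|v|^2)^{1/2}$.

If $\operatorname{sd}(D)\to0$, then (G1) and $\mathbb Ee^{D(\xi)}=1$ give $\mathbb ED(\xi)=O(\operatorname{sd}(D)^2)$ and $\|G-\varphi\|_1=O(\operatorname{sd}(D))$. Conversely, (G2) gives $\|G-\varphi\|_1=\mathbb E|e^{D(\xi)}-1|\ge c\min(1,\|D\|_2)$. Therefore

$$\|G-\varphi\|_1\asymp\|D\|_2\asymp\operatorname{sd}(D)\quad\text{whenever one of them tends to }0. \tag{4}$$

Suppose Theorem 2 fails. Write $D_j=\ln(G_j/\varphi)$, $f=\sum_{j\in\mathcal C}V_je^{D_j}$ and $g=\sum_jV_jG_j$. There is then a sequence with $\|f\|_2=1$, $\|g\|_1\to0$, and $\|D_j\|_2\to0$ for $j\in\mathcal C$. By (4), $\operatorname{sd}(D_j)$ is bounded away from zero for $j\notin\mathcal C$.

Consider the random circle $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. Each $\xi_\theta$ is standard Gaussian. On this circle, $f$ and $g/\varphi$ are $(N,L)$-sums with exponents $T_j(\theta)=D_j(\xi_\theta)$.

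The coefficients of $T_j'$ are polynomials of degree at most two in $(\xi,\xi')$, with $L^2$ norms $O(\operatorname{sd}(D_j))$. Thus $M=\max_{j\in\mathcal C}\|T_j'\|$ satisfies $\mathbb Ee^{tM}\to1$ for each $t$. Lemma 1(a) gives

$$|f(\xi)|e^{-CM}\le C\int_{\pi/3}^{\pi/2}|f(\xi_\theta)|\,d\theta .$$

Average over $\xi'$ and use $1/\mathbb E_{\xi'}e^{-CM}\le\mathbb E_{\xi'}e^{CM}$ to obtain

$$|f(\xi)|\le C\,\mathbb E_{\xi'}[e^{CM}]\int_{\pi/3}^{\pi/2}(U_{\cos\theta}|f|)(\xi)\,d\theta .$$

Hölder's inequality with $\frac14=\frac1{20}+\frac15$, together with (G1), gives $\|f\|_4=O(1)$. By the Paley–Zygmund inequality, $|f(\xi)|\ge1/2$ with probability at least a constant $c_0>0$.

Both $M$ and $\int_0^{2\pi}|g/\varphi|(\xi_\theta)\,d\theta$ tend to zero in probability, the latter because its mean is $2\pi\|g\|_1$. For $j\notin\mathcal C$ we have $\frac\pi2\|T_j'\|\ge|D_j(\xi)-D_j(\xi')|$. By (G2), with probability at least $1-c_0/2$ all these quantities exceed a fixed positive constant.

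We can therefore choose a sequence of circles on which all these properties hold together. After division by $\max_\theta|f(\xi_\theta)|\ge1/2$, they contradict Lemma 1(b). ∎

## C CLUSTERS OF COMPONENTS

Given finitely many sequences of mixtures, we may pass to a subsequence on which the numbers of components and their labels are fixed, and all weights and pairwise $L^1$ distances between components converge. A *cluster* is a maximal set of components with the same label whose mutual distances tend to zero. Theorem 2 eventually applies to each cluster, in the standard coordinates of any of its members.

**Lemma 2.** *There is $\vartheta=\vartheta(k,w)>0$ such that, for sequences $P,Q\in\mathcal G$ with $\|p-q\|\le\Delta\to0$, each component of $Q$ is within $L^1$ distance $O(\Delta^\vartheta)$ of a component of $P$ with the same label.*

*Proof.* It suffices to argue along a subsequence as above. Standardize the given component of $Q$ to $\varphi$, and let $\mathcal C$ be its cluster. Put $f=\sum_{j\in\mathcal C}\omega_je^{D_j}$, where $\omega_j$ is the weight of the component, with a minus sign for components of $P$. Theorem 2 gives $\|f\|_2=O(\Delta)$. In particular $\sum_{\mathcal C}\omega_j\to0$, so $\mathcal C$ contains a component of $P$.

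By Markov's inequality and (G2), there is a circle on which all coefficients of the $T_j$ lie in $[-1,1]$ and

$$\Phi:=\int_0^{2\pi}\Big(\sum_{j\in\mathcal C}\omega_je^{T_j}\Big)^2=O(\Delta^2),\qquad\int_0^{2\pi}(T_j')^2\ge c\operatorname{sd}(D_j)^2\quad(j\in\mathcal C).$$

Let $\Gamma$ be the product of $\int(T_j')^2$ over the components of $P$ in $\mathcal C$. Regard $\Phi$ and $\Gamma$ as analytic functions of the weights and coefficients. These range over a compact box, with $|\omega_j|\in[w,1]$, the signs fixed, and $T_j=0$ for the given component.

If $\Gamma\ne0$, the terms with constant exponents add up to a positive constant. By Lemma 1(b), applied to constant sequences, the other terms cannot cancel it. So $\Phi=0$ implies $\Gamma=0$.

For analytic functions on a compact box, this implication yields $\Gamma\le C\Phi^{\vartheta'}$ for some $\vartheta'>0$ (the Łojasiewicz inequality; see Bierstone and Milman [1988]). Some component of $P$ therefore has $\operatorname{sd}(D_j)=O(\Delta^{\vartheta'/k})$. Only finitely many boxes occur, and (4) completes the proof. ∎

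In Section 3.2 we take $L=2\lceil2/\vartheta\rceil$.

We next study a cluster at a point $x$. Put $z_s=sx+\sqrt{1-s^2}\,\xi$. Let $f^{[r]}(x)=\int\mathcal H_r(x,z)f(z)\varphi(z)\,dz$ be the degree-$r$ Hermite component of $f$, so that $\mathbb Ef(z_s)=\sum_rs^rf^{[r]}(x)$. By Mehler's formula, the density of $z_s$ relative to $\varphi$ has squared $L^2$ norm

$$\sum_rs^{2r}\mathcal H_r(x,x)=(1-s^4)^{-d/2}\exp\!\Big(\frac{s^2|x|^2}{1+s^2}\Big).$$

For $|x|^2=O(d)$ and $0\le s\le\varepsilon/2$ this is $O(1)$. The Cauchy–Schwarz inequality then gives

$$\mathbb E|f(z_s)|=O(\|f\|_2),\qquad|f^{[m]}(x)|=O(\varepsilon^{-m}\|f\|_2). \tag{5}$$

For a log-ratio $D$ with coefficients $A,v$, define

$$a(D)=v^\top x,\qquad b(D)=\tfrac12(x^\top Ax-\operatorname{tr}A),\qquad\Lambda(D)=|a(D)|+|b(D)|^{1/2}+|Ax| .$$

When $\operatorname{sd}(D)\le1$, we have

$$D(x)=\mathbb ED(\xi)+a(D)+b(D),\qquad\Lambda(D)^2\le C\operatorname{sd}(D)\,(|x|^2+d). \tag{6}$$

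**Lemma 3.** *Let $P,Q\in\mathcal G$ be sequences in which $Q$ uses both labels. Let $\mathcal C$ be a cluster whose members tend to $\varphi$, and put $f=\sum_{\mathcal C}\omega_je^{D_j}$ as above. Let $\Lambda_P$ and $\Lambda_Q$ be the maxima of $\Lambda(D_j)$ over its components from $P$ and from $Q$. Suppose that*

$$|x|^2=O(d),\qquad\|f\|_2=o(\varepsilon^{m-1}),\qquad f^{[m]}(x)\to0 .$$

*Then we cannot have both $\liminf\Lambda_Q>0$ and $\Lambda_P=o(\Lambda_Q)$.*

*Proof.* Suppose both hold, and write $\Lambda=\Lambda_Q$. By (6), $\Lambda\varepsilon\to0$. For each component,

$$D(z_s)=a(D)s+b(D)s^2+s\sqrt{1-s^2}\,\xi^\top Ax+\Big[\mathbb ED(\xi)+\sqrt{1-s^2}\,v^\top\xi+\tfrac{1-s^2}2(\xi^\top A\xi-\operatorname{tr}A)\Big].$$

The three coefficients $\mathbb ED(\xi)$, $v^\top\xi$ and $\xi^\top A\xi-\operatorname{tr}A$ in the bracket tend to zero in every $L^r$.

Set $F(t)=f(z_{t/\Lambda})$ on a fixed small neighborhood of zero. Pass to a subsequence on which $1/\Lambda\to\lambda$ and, for the components of $Q$,

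$$a(D_i)/\Lambda\to a_i,\qquad b(D_i)/\Lambda^2\to b_i .$$

We may also assume that $(\xi^\top A_ix/\Lambda)_i$ converges in distribution to a centered Gaussian vector $(Z_i)_i$. The corresponding limits for $P$ are zero, and

$$\max_i\big(|a_i|+|b_i|^{1/2}+(\operatorname{Var}Z_i)^{1/2}\big)=1. \tag{7}$$

Each derivative $F^{(r)}(0)$ converges in distribution to $F_\infty^{(r)}(0)$, where

$$F_\infty(t)=\sum_iw_i\exp\big(a_it+b_it^2+Z_it\sqrt{1-\lambda^2t^2}\big)-W .$$

Here the $w_i$ are the limiting weights from $Q$, and $W$ is the limiting total weight from $P$. Since $Q$ uses both labels, the $w_i$ are admissible in Definition 2.

*Orders below $m$.* Let $h=\varepsilon/(2m)$ and $0\le r\le m-1$. For some $t_r\in[0,r\Lambda h]$,

$$\sum_{i=0}^r(-1)^{r-i}\binom rif(z_{ih})=(\Lambda h)^rF^{(r)}(t_r).$$

By (5), the left side has expected absolute value $o(\varepsilon^{m-1})=o((\Lambda h)^r)$. Moreover $t_r\to0$, and the supremum of $|F^{(r+1)}|$ near zero is bounded in probability. Hence $F_\infty^{(r)}(0)=0$ almost surely.

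*The $Z_i$ vanish.* If $Q$ has one component in the cluster, then $F_\infty'(0)=w_1(a_1+Z_1)=0$ forces $Z_1=0$.

If it has at least two, then two weights equal to $w$ are admissible in Definition 2. Since $e^{-s^2/2}\cosh s=1+O(s^4)$, we then have $m\ge4$. Thus

$$F_\infty''(0)=\sum_iw_i\big((a_i+Z_i)^2+2b_i\big)=0\quad\text{almost surely}.$$

Each centered Gaussian $Z_i$ is therefore bounded, and hence zero. In both cases $F_\infty$ is deterministic.

*Order $m$.* The variable $F^{(m)}(0)$ is a sum of terms $e^{D_j(\xi)}$ multiplied by polynomials in the rescaled coefficients above. By (G1) it is bounded in $L^2$, so its expectation converges to $F_\infty^{(m)}(0)$. On the other hand, differentiating $\mathbb Ef(z_s)$ gives

$$\mathbb EF^{(m)}(0)=m!\,f^{[m]}(x)/\Lambda^m\to0 .$$

We conclude that $\sum_iw_i(e^{a_it+b_it^2}-1)=O(t^{m+1})$. By (7), the pairs $(a_i,b_i)$ are not all zero. This contradicts the definition of $m$. ∎

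## D THE UPPER BOUND

### D.1 PROOF OF THEOREM 3

Suppose the theorem fails. Then there are sequences $\eta\to0$, $d$, $P$ and $\hat P$ for which the open set

$$\mathcal B=\{x:\ |l_Q(x)-l_P(x)|>\gamma/2\text{ for some }Q\in\mathcal G\text{ satisfying (1)}\}$$

has mass greater than $1-\beta$. Some component $G_*$ of $P$ also gives $\mathcal B$ mass greater than $1-\beta$.

Put $\Delta=\eta\varepsilon^{m-1}$ and form the clusters of $P$ and $\hat P$. By Lemma 2, each contains components of both mixtures. In each cluster choose a component of $\hat P$. When discussing that cluster, we use the standard coordinates of this component, and we write $K=\mathrm{KL}(G_*\|\varphi)$.

**Step 1: choosing a typical point of $\mathcal B$.** For a sufficiently large constant $B$, a point $x\sim G_*$ satisfies the following in all clusters with probability greater than $\beta$:

1. $|x|^2\le B(d+K)$;
2. $\Lambda(D)^2\le B\operatorname{sd}(D)(1+K)$ for each component of $P$ in the cluster;
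3. $\varphi(x)\le e^{B-K/B}G_*(x)$.

To verify this, write $G_*=N(\mu,\Sigma)$, and let $\lambda_i$ be the eigenvalues of $\Sigma$. Then

$$2K=|\mu|^2+\sum_i(\lambda_i-1-\ln\lambda_i).$$

Since $\lambda-1-\ln\lambda\ge c\min\{(\lambda-1)^2,|\lambda-1|\}$, we get

$$|\mu|^2+\|\Sigma\|_{\rm op}+\|\Sigma-I\|_F\le C(1+K),\qquad\operatorname{tr}\Sigma\le C(d+K).$$

It follows that $\mathbb E|x|^2\le C(d+K)$ and $\mathbb E[(v^\top x)^2+|Ax|^2]\le C\operatorname{sd}(D)^2(1+K)$. Expanding $x=\mu+\Sigma^{1/2}\xi$ also gives

$$\mathbb E|x^\top Ax-\operatorname{tr}A|\le\|A\|_F\big(|\mu|^2+2|\mu|\|\Sigma\|_{\rm op}^{1/2}+\sqrt2\|\Sigma\|_{\rm op}+\|\Sigma-I\|_F\big)\le C\operatorname{sd}(D)(1+K).$$

By Markov's inequality, properties 1 and 2 fail with probability $O(1/B)$.

For property 3 we may assume $K>0$. The quadratic $R=\ln(G_*/\varphi)$ has mean $K$ under $G_*$. By (G2), $\mathbb P(|R|\le K/B)\le CB^{-1/2}$. Also $\mathbb P(R\le-B/2)\le e^{-B/2}$, because $\mathbb Ee^{-R}=1$. Outside these two events, either $R>K/B$, or $K/B<-R<B/2$. In both cases $R\ge K/B-B$.

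We can thus choose $x\in\mathcal B$ with properties 1–3, and then a mixture $Q$ witnessing $x\in\mathcal B$. After passing to a subsequence, Lemma 2 places each component of $Q$ in one of the existing clusters. Eventually $Q$ uses both labels. Otherwise $\|p-q\|<w$ would force $P$ to use the same single label, giving $l_P=l_Q$.

**Step 2: using the tests.** Fix a cluster, with label $y$. Let $g=q^y-p^y$, and let $f\varphi$ be the part of $g$ that belongs to the cluster. Theorem 2 gives

$$\|f\|_2=O(\Delta)=o(\varepsilon^{m-1}). \tag{8}$$

By Lemma 2 and (4), each component of $g$ has the form $\hat Ge^{E}$, where $\hat G$ is a component of $\hat p^y$ in the same cluster as that component, and $E$ is a quadratic with $\|E\|_{L^2(\hat G)}=O(\Delta^\vartheta)$. Replace $e^E$ by $\sum_{i\le L/2}E^i/i!$. By (G1) and the choice of $L$, the error is $O(\Delta^2)$ in $L^4(\hat G)$.

This produces $\tilde g\in\mathcal L$, with cluster part $\tilde f\varphi$, such that

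$$\|g-\tilde g\|_1+\|f-\tilde f\|_2=O(\Delta^2)=o(\varepsilon^m). \tag{9}$$

The second norm is bounded by Hölder's inequality, since $\hat G/\varphi$ has bounded moments for $\hat G$ in the cluster. The last equality uses $m\ge2$.

Take $x'\in\mathcal N$, and let $\ell$ and $\psi$ be the functional and test associated with $x'$, this cluster and its chosen component. Theorem 2 and (5) give $\|\ell\|=O(\varepsilon^{-m})$. By (1), (5) and (9), uniformly in $x'$,

$$f^{[m]}(x')=\ell(\tilde g)+o(1)=\|\ell\|\Big(\int\psi g+o(\varepsilon^m)\Big)+o(1)=o(1).$$

A polynomial of degree at most $m$ that is bounded by 1 on the unit ball has gradient at most $m^2$ there [Kellogg, 1928]. So the supremum of $|f^{[m]}|$ on the ball of radius $\sqrt d$ is at most twice its maximum on $\mathcal N$. Extrapolating along lines through the origin costs only a constant factor on any constant multiple of this ball. Therefore

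$$f^{[m]}(x)\to0\quad\text{whenever }|x|^2=O(d). \tag{10}$$

**Step 3: bounding the change at $x$.** Property 2 gives $\Lambda_P^2=o(1+K)$. We claim that $\Lambda_Q^2=o(1+K)$ as well.

Along a subsequence with $K>d$, the claim follows from (6) and property 1. Along a subsequence with $K\le d$, we have $|x|^2=O(d)$. If the claim failed there, a further subsequence would have $\liminf\Lambda_Q>0$ and $\Lambda_P=o(\Lambda_Q)$. By (8) and (10), this contradicts Lemma 3.

By (6), there is now a sequence $t\to0$ with $|D_j(x)|\le t(1+K)$ for all components of $P$ and $Q$ in the cluster. Also $\sum_{\mathcal C}\omega_j\to0$, by (8). Property 3 yields

$$\frac{|f(x)|\varphi(x)}{G_*(x)}\le e^{B-K/B}\Big(\Big|\sum_{j\in\mathcal C}\omega_j\Big|+2\big(e^{t(1+K)}-1\big)\Big).$$

The right side tends to zero, uniformly in $K\ge0$.

Summing over the clusters gives $|q^y(x)-p^y(x)|=o(G_*(x))$ for both labels. Since $p^0+p^1\ge wG_*$, it follows that $l_Q(x)-l_P(x)\to0$. This contradicts the choice of $Q$. ∎

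### D.2 PROOF OF THEOREM 1(a)

Take $\eta$ from Theorem 3. Ashtiani et al. [2020] show that a mixture of $k$ Gaussians in $\mathbb R^d$ can be learned to $L^1$ error $\Delta$, with failure probability $\delta$, from $kd^2\Delta^{-2}\operatorname{polylog}(kd/(\Delta\delta))$ examples.

Every label that occurs has probability at least $w$. Apply their learner to each observed label, and estimate the label frequencies. Then choose a nearly closest member of a fixed countable subfamily of $\mathcal G$ that is dense in the parameters. With $\tilde O(d^2\varepsilon^{-2(m-1)})=\tilde O(d^{m+1})$ examples, this gives $\|p-\hat p\|<\eta\varepsilon^{m-1}$ with probability at least $1-\delta/2$.

Condition on $S_1$. By Hoeffding's inequality and a union bound,

$$|S_2|=O\big(\varepsilon^{-2m}(d+\log(1/\delta))\big)$$

examples estimate all test expectations with error below $\eta\varepsilon^m$, with probability at least $1-\delta/2$.

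On these two events $P\in\mathcal V$, so every interval is valid. Every $Q\in\mathcal V$ satisfies (1), so Theorem 3 gives non-triviality. The learner is measurable, because the conditions defining $\mathcal V$ are open and the infimum and supremum may be taken over the countable subfamily. ∎

## E THE LOWER BOUND

*Proof of Theorem 1(b).* Choose $(w_i,a_i,b_i)$ attaining order $m$ in Definition 2, and put

$$W=\sum_iw_i,\qquad g(s)=\frac1W\sum_iw_ie^{a_is+b_is^2}=1+\sum_{r\ge m}g_rs^r .$$

Distinct functions $e^{as+bs^2}$ are linearly independent, so $g$ is not constant. After rescaling $s$, we may assume that $g(1)\ne1$.

Let $P_0$ have densities $p^1=W\varphi$ and $p^0=(1-W)\varphi$. For a unit vector $u$, let $P_u$ have the same $p^0$, and let

$$p_u^1=\sum_iw_i\,N\big(\varepsilon a_iu,\ I+2\varepsilon^2b_iuu^\top\big).$$

For large $d$, all these distributions belong to $\mathcal G$.

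**The alternatives are close to $P_0$.** For $X\sim p_u^1/W$, we have $\mathbb Ee^{s\langle u,X\rangle-s^2/2}=g(\varepsilon s)$. Parseval's identity for Hermite polynomials gives

$$\mathrm{KL}(P_u\|P_0)\le\chi^2(p_u^1/W\,\|\,\varphi)=\sum_{r\ge m}r!\,g_r^2\,\varepsilon^{2r}=O(d^{-m}). \tag{11}$$

The last step uses $|g_r|\le C^rr^{-r/2}$, which is Cauchy's estimate on the circle $|s|=\sqrt r$.

**Their CLFs differ from $W$ on a ball.** At points with $\varepsilon\langle u,x\rangle=s$, direct substitution shows that $p_u^1(x)/(W\varphi(x))\to g(s)$, uniformly for bounded $s$. So there are $\kappa,\gamma_0>0$, depending only on $k$ and $w$, such that for large $d$,

$$|l_{P_u}(x)-W|>3\gamma_0\quad\text{on }B_u=\{x:|x-\sqrt d\,u|<\kappa\sqrt d\}. \tag{12}$$

**A successful learner must nearly locate the ball.** Let $\gamma\le\gamma_0$. For the learner's output, put

$$\mathcal A=\{x:I(x)\subseteq[W-2\gamma_0,W+2\gamma_0]\}.$$

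By (11), the marginal of $P_u$ approaches $\varphi$ in $L^1$, and $l_{P_u}$ approaches $W$ in probability, uniformly in $u$. For large $d$, success under $P_u$ therefore implies the event

$$\mathcal E:\qquad\varphi(\mathcal A)\ge\beta/2\quad\text{and}\quad\varphi(\mathcal A\cap B_u)=0 .$$

Fix any $\mathcal A$ with $\varphi(\mathcal A)\ge\beta/2$, and let $\mathcal A'$ be the support of the Gaussian measure restricted to $\mathcal A$. Generate a uniform direction as $u=\xi/|\xi|$. If $\varphi(\mathcal A\cap B_u)=0$, then $B_u$ misses $\mathcal A'$. Hence either $\big||\xi|-\sqrt d\big|\ge\kappa\sqrt d/2$ or $\operatorname{dist}(\xi,\mathcal A')\ge\kappa\sqrt d/2$. By Gaussian concentration, this has probability at most $e^{-cd}$ for large $d$.

With $u$ uniform, $\mathcal E$ thus has probability at least $1-\delta$ when $S\sim P_u^n$. It has probability at most $e^{-cd}$ when $S\sim P_0^n$ independently of $u$. The data processing inequality and (11) give

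$$(1-\delta)cd-\ln2\le n\sup_u\mathrm{KL}(P_u\|P_0)=O(nd^{-m}).$$

Therefore $n=\Omega(d^{m+1})$. ∎

## F REMAINING PROOFS

*Observation 1.* One component with $a_1=0$ and $b_1\ne0$ shows that $m\ge2$.

Take any configuration of order $r$. For large $\sigma$, the function

$$\sum_iw_i\big(N(a_i,\sigma^2+2b_i)-N(0,\sigma^2)\big)$$

is a nonzero combination of at most $k$ Gaussian densities. Its moments of orders $0,\dots,r-1$ vanish, so it changes sign at least $r$ times. A nonzero combination of $k$ univariate Gaussians with distinct variances has at most $2k-2$ zeros [Kalai et al., 2010]. Sign changes survive small perturbations of the variances, so $r\le2k-2$.

For equality, let $a_i$ and $\lambda_i$ be the nodes and weights of the $(k-1)$-point Gauss quadrature. Then $\sum_i\lambda_ie^{a_is}=e^{s^2/2}+O(s^{2k-2})$. Take $b_i=-1/2$ and $w_i=(1-w)\lambda_i$. These weights are admissible when $w\le w_k^*$. ∎

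*Corollary 2.* Apply Theorem 3 with $\hat P=P$. Since $|\psi|\le1$, the bound $\|p-q\|\le\eta\varepsilon^m$ implies (1).

For sharpness, take $P=P_0$ and, for each $x\neq0$, take $Q=P_{x/|x|}$. By (11) and Pinsker's inequality, $\|p-q\|=O(d^{-m/2})$. By (12), $|l_Q(x)-l_P(x)|>3\gamma_0$ for all $x$ outside a set of mass $o(1)$. ∎

*Observation 2.* Restrict the pilot and $\mathcal V$ to identity covariances, and run the proofs with $m=2$. In Lemma 3 every matrix $A$ is zero, so $b_i=Z_i=0$. The order-two step then gives $\sum_iw_ia_i^2=0$, contradicting (7). The rest of the upper bound is unchanged. For the lower bound, use Appendix E with $w_1=w_2=w$, $a_1=-a_2=1$ and $b_1=b_2=0$. ∎

*Observation 3.* Suppose $n$ examples suffice, and let $P_0$ have $p^0=p^1=\varphi/2$. Under $P_0$, with probability at least $1-\delta$, the set $\mathcal A=\{x:I(x)\subseteq[0,\frac12+\gamma]\}$ has Gaussian measure at least $\beta$. By Fubini's theorem, some fixed $x_0$ lies in the support of $\varphi|_{\mathcal A}$ with probability at least $(1-\delta)\beta$.

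Mix $P_0$ with a third component $N(x_0,\sigma^2I)$ of label 1 and weight $t$. For sufficiently small $\sigma$, the new CLF exceeds $\frac12+\gamma$ in a neighborhood of $x_0$. The law of the sample changes by at most $nt$ in total variation. Validity therefore fails with probability at least $(1-\delta)\beta-nt$, which exceeds $\delta$ for small $t$. ∎
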